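# How Many Classes Can Be Added without Retraining?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each label class is turned into a discriminant function using only its own examples. A new class can then be added without altering the functions already learned. We ask whether the resulting classifier stays accurate, or whether the number of examples per class must grow with the number $k$ of classes.

We answer this for pairwise linearly separable classes in the plane. A learner that sees all classes together reaches error $\epsilon$ with $\tilde O(1/\epsilon)$ examples per class, whatever the value of $k$. For learning via discriminant functions, $\tilde\Theta(k/\epsilon)$ examples per class are necessary and sufficient. The lower bound holds even when linear discriminant functions classify the data perfectly. More generally, the cost of separate training is determined, up to logarithmic factors, by the geometric density of the classes. In particular, if each class is linearly separable from the union of the others, then $\tilde O(1/\epsilon)$ examples per class suffice for any number of classes.

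**Keywords:** Computational learning theory, Multi-class classification, Discriminant functions

# 1 Introduction

We give nearly matching upper and lower bounds on the sample size needed to learn many classes one at a time. After stating the question and the model, we consider a learner that may pool its data. We then give an algorithm and a lower bound for learners that may not.

## 1.1 Background and Motivation

Goldberg (7) introduced PAC learning *via discriminant functions*. An algorithm receives examples of a single class and outputs a real-valued function on the domain. It is run once per class, and a point receives the label whose function is largest there. One of his reasons for studying this restriction is that classes can be added to such a system without retraining. He analyses his algorithms for two classes, and observes that they also apply to many classes, provided that every pair is separated by a boundary of the given kind.

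This leaves a quantitative question. A test point has to score higher under its own class than under every other class, so each new class is a new source of mistakes. A union bound asks for error $\epsilon/k$ on each pair. If that is really necessary, a learner must know how many classes will eventually arrive before it can decide how much data to collect.

We study this question for linear separators in the plane, which Goldberg showed to be learnable in his framework. In this setting the union bound is very wasteful for an unrestricted learner, since an average class has only a constant number of neighbours. So any growth in the number of examples per class is caused by separate training.

## 1.2 Formal Definition of the Learning Framework

Write $[n]=\{1,\ldots,n\}$. A *$k$-class problem* consists of pairwise disjoint convex sets $K_1,\ldots,K_k\subseteq\mathbb R^2$, with a probability distribution $D_\ell$ on each $K_\ell$. Pairwise linearly separable classes give such a problem on taking convex hulls.

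The training data are independent samples $S_\ell$, each consisting of $m$ independent draws from $D_\ell$. A test example is obtained by choosing $\ell\in[k]$ uniformly and then $x\sim D_\ell$. The *error* of a classifier is the probability that it fails to give $x$ the label $\ell$.

**Definition 1** *A learner via discriminant functions computes, for each $\ell$, a function $f_\ell:\mathbb R^2\to\mathbb R$ from $S_\ell$ alone. It gives $x$ the label $\ell$ if $f_\ell(x)>f_{\ell'}(x)$ for all $\ell'\ne\ell$. If there is no such $\ell$, the prediction counts as wrong.*

Our algorithm is deterministic and knows neither $\ell$ nor $k$. Our lower bound allows the runs to know both, to share random bits, and to use unlimited computation.

The following parameter is a version of a standard one in computational geometry (3).

**Definition 2** *Let $\lambda\ge1$. A problem has density at most $\lambda$ if, for every $d>0$, every set of diameter at most $d$ meets at most $\lambda$ of those $K_\ell$ whose diameter is at least $d$.*

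Every $k$-class problem has density at most $k$. A problem is *one-versus-rest separable* if each $K_\ell$ is disjoint from the convex hull of the union of the others. It is *realised by a linear machine* if there are affine functions $g_1,\ldots,g_k$ with $g_\ell>g_{\ell'}$ on $K_\ell$ whenever $\ell'\neq\ell$.

**Notation.** The symbols $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm of their argument only. In particular, $\tilde O(1/\epsilon)$ has no dependence on $k$.

## 1.3 Related Work

The closest result is Theorem 5 of (7), which learns two linearly separable classes in the plane from $\tilde O(1/\epsilon^2)$ examples each. With the union bound it gives $\tilde O(k^2/\epsilon^2)$ examples per class. We take from that algorithm the idea of surrounding the convex hull of a sample by regions, and giving higher values to smaller regions. Our regions come from a hierarchy of polygons in the style of Dobkin and Kirkpatrick (4), which improves the dependence on $\epsilon$. We measure them by perimeter instead of area, which lets us replace $k$ by the density.

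Daniely, Sabato and Shalev-Shwartz (2) compare the sample complexities of linear machines, one-versus-rest schemes and all-pairs schemes. All of these process examples of different classes together. Ng and Jordan (11) compare a particular generative classifier with a particular discriminative one, whereas our lower bound covers every way of constructing discriminant functions. For the use of separately trained models when classes arrive over time, see (12).

Section 2 rests on the known fact that $k$ disjoint convex sets in the plane can be enclosed in non-overlapping polygons with $O(k)$ sides in total (5). The lower bound uses the familiar distribution with one heavy point and many light points (6). It also uses the fact that scores impose a linear order at each test point, which has been exploited in lower bounds for local regularisation (9; 10).

## 1.4 Summary of Results

The table gives the number of examples per class for expected error $\epsilon$, when $\epsilon$ is below a small absolute constant.

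| Problems | Classes pooled | Discriminant functions |
|---|---|---|
| All $k$-class problems | $\tilde O(1/\epsilon)$ | $\tilde\Theta(k/\epsilon)$ |
| Realised by a linear machine | $\tilde O(1/\epsilon)$ | $\tilde\Theta(k/\epsilon)$ |
| Density at most $\lambda$, for $2\le\lambda\le k$ | $\tilde O(1/\epsilon)$ | $\tilde\Theta(\lambda/\epsilon)$ |
| One-versus-rest separable, or disjoint discs | $\tilde O(1/\epsilon)$ | $\tilde O(1/\epsilon)$ |

Section 2 proves the pooled bound. Section 3.1 gives one algorithm that attains all the upper bounds in the last column, and Section 3.2 derives the last row. Section 3.3 proves the lower bound, which is our main result. It implies that every method using $m$ examples per class has constant error on some problem with $2m$ classes.

# 2 Learning with Access to All Classes

We start with two observations that are used again in Section 3. Call a half-plane, open or closed, *empty for $\ell$* if it contains no point of $S_\ell$.

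**Observation 1** *Let $m\ge2$ and $A\ge1$. Suppose that for every outcome of the samples, the misclassified part of each $K_\ell$ is covered by $n_\ell$ half-planes that are empty for $\ell$, where $\sum_\ell n_\ell\le Ak$. Then with probability at least $1-\delta$ the error is $O(A\log(m/\delta)/m)$. The expected error is $O(A\log m/m)$.*

***Proof.*** We use the $\epsilon$-net theorem (8; 1) in the following form. There is an absolute constant $c$ such that, with probability at least $1-\gamma$, every half-plane empty for $\ell$ has $D_\ell$-measure at most $c\log(m/\gamma)/m$.

Put $\gamma=\delta/m$. By Markov's inequality, with probability at least $1-\delta$ this conclusion fails for at most a fraction $1/m$ of the classes. The error is then at most $Ac\log(m^2/\delta)/m+1/m$. For the expectation, take $\delta=1/m$. $\square$

In a family of disjoint convex sets, call two members *neighbours* if some vertical line meets both, and meets no other member between them.

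**Observation 2** *Among $k$ disjoint convex sets there are at most $3k$ pairs of neighbours.*

***Proof.*** Two members $K,K'$ occur in the same order on every vertical line that meets both. Otherwise the convex set $\{y-y':y\in K,\ y'\in K'\}$ would contain points directly above and directly below the origin, and hence the origin itself.

Sweep a vertical line from left to right, keeping the ordered list of sets that it meets. Each set is inserted once and deleted at most once. An insertion creates at most two adjacent pairs, and a deletion at most one. $\square$

**Proposition 1** *A learner with access to all the samples can achieve expected error $O(\log m/m)$ on every $k$-class problem, for every $k$ and every $m\ge2$.*

***Proof.*** Let $P_\ell$ be the convex hull of $S_\ell$. Choose a strictly separating line for each pair of neighbouring hulls. Let $\Omega_\ell$ consist of the points in the closed vertical strip spanned by $P_\ell$ that lie strictly on the side of $P_\ell$ of each of its separating lines.

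A vertical line meets $\Omega_\ell$ only if it meets $P_\ell$. Along that line, consecutive regions are kept apart by their separator. So the regions are disjoint, and we may give $\Omega_\ell$ the label $\ell$.

The complement of $\Omega_\ell$ is covered by two empty half-planes for the strip and one for each neighbour. By Observation 2 this is at most $8k$ half-planes in all, and Observation 1 applies. $\square$

# 3 Learning via Discriminant Functions

## 3.1 An Algorithm Whose Error Depends on the Density

The algorithm of Figure 1 starts from the bounding box of its sample, and repeatedly cuts off corners until it reaches the convex hull. A point outside the hull is valued according to the triangle in which it was cut off.

> *Input: a sample $S$ of size $m$, with convex hull $P$. Let $L=\lceil\log_2(m+1)\rceil$.*
>
> 1. List $4\cdot2^L$ distinct directions $a_i$ in cyclic order, indexed modulo $4\cdot 2^L$, with the four axis directions at the multiples of $2^L$. Include the outer normals of all edges of $P$ (both normals if $P$ is a segment). Choose the remaining directions by any fixed rule.
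> 2. Let $H_i=\{y: a_i\cdot y\le\max_{z\in S}a_i\cdot z\}$.
> 3. For $0\le r\le L$, let $Q_r$ be the intersection of those $H_i$ for which $2^{L-r}$ divides $i$. Thus $Q_0$ is the bounding box and $Q_L=P$.
> 4. For $r\in[L]$, the *cells of level $r$* are the nonempty sets $T_i=Q_{r-1}\setminus H_i$, where $i$ is an odd multiple of $2^{L-r}$.
> 5. Let $f=1$ on $P$ and $f=0$ outside $Q_0$. On a cell $T$, let $f=1/(1+\operatorname{per}T)$, where $\operatorname{per}$ denotes perimeter.

Figure 1: Constructing a discriminant function from one class

**Theorem 1** *Let $m\geq 2$. On every problem of density at most $\lambda$, with any number of classes, the algorithm of Figure 1 has error*
$$O\!\left(\frac{\lambda\log^2m\,\log(m/\delta)}{m}\right)$$
*with probability at least $1-\delta$. Its expected error is $O(\lambda\log^3m/m)$.*

***Proof.*** We first describe the cells of a single class. For a point $y$, let $I(y)=\{i:y\notin H_i\}$. The vectors $a$ with $a\cdot(y-z)>0$ for all $z\in S$ form a convex cone, so $I(y)$ is a cyclic interval.

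Fix a level $r$ and put $\sigma=2^{L-r}$. For an odd multiple $i$ of $\sigma$, define the *cap*
$$G_i=\{y\in Q_{r-1}: I(y)\text{ meets }(i-\sigma,i+\sigma)\}.$$
If $y\in Q_{r-1}\setminus P$, then $I(y)$ is a nonempty interval containing no multiple of $2\sigma$. Hence the caps of level $r$ partition $Q_{r-1}\setminus P$. They are relatively open in $Q_{r-1}$, and $T_i\subseteq G_i$. It follows that the cells of level $r$ partition $Q_{r-1}\setminus Q_r$, so $f$ is well defined. We need three facts.

1. *Each cell is a triangle with one side removed, and lies in an empty half-plane.* Since $I(y)$ is an interval, $T_i=(H_{i-\sigma}\cap H_{i+\sigma})\setminus H_i$. The three normals are distinct and lie in order within one quadrant, so this is the tip of a wedge. In particular, a cell contains one of its vertices.

2. *A line meets at most two cells of each level.* The line meets $Q_{r-1}$ in a segment, if at all. A cell $Q_{r-1}\setminus H_i$ that meets the segment contains one of its endpoints, and the cells are disjoint.

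3. *A convex set disjoint from $P$ meets at most one cap of each level.* Its intersection with $Q_{r-1}$ is connected, and is covered by the caps, which are disjoint and relatively open.

Call a cell of class $\ell$ *intrusive* if it meets some $K_{\ell'}$ with $\ell'\ne\ell$. We claim that there are at most $6kL$ intrusive cells altogether.

Let $y$ be a point of another class in a cell $T_i$ of class $\ell$. Since $y$ is in the bounding box of $S_\ell$, there is a vertical segment from $y$ to the hull $P_\ell$. By Fact 3, the part of this segment outside $P_\ell$ lies in $G_i$. Moving along the segment from $P_\ell$ towards $y$, the first class met after $K_\ell$ is a neighbour of $K_\ell$. So a neighbour of $K_\ell$ meets $G_i$. By Fact 3 again, each neighbour accounts for at most $L$ intrusive cells of class $\ell$. Observation 2 now gives the claim.

Say that a cell $T'$ *threatens* class $\ell$ if it belongs to another class, meets $K_\ell$, and has $\operatorname{diam}T'\le2\operatorname{diam}K_\ell$. A triangle is covered by four triangles of half its diameter, so a cell threatens at most $4\lambda$ classes. Only intrusive cells threaten any class. Hence there are at most $24\lambda kL$ threats.

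Now suppose that $x\in K_\ell$ is misclassified. Then $x\notin P_\ell$, since on $P_\ell$ we have $f_\ell=1$ and all other functions are smaller. The outside of the bounding box of $S_\ell$ is covered by four empty half-planes. In the remaining case $x$ lies in a cell $T$ of class $\ell$, and in a cell $T'$ of another class with $\operatorname{per}T'\le\operatorname{per}T$. Since $T$ lies in the bounding box,
$$2\operatorname{diam}T'\le\operatorname{per}T'\le\operatorname{per}T\le4\operatorname{diam}K_\ell.$$
So $T'$ threatens $\ell$.

Furthermore, $T$ meets one of the three lines bounding $T'$. If it did not, it would lie in the interior of $T'$. As $T$ contains one of its vertices, the two triangles would be distinct, and so $\operatorname{per}T<\operatorname{per}T'$.

By Fact 2, each threat therefore accounts for at most $6L$ cells $T$. By Fact 1, all misclassified points are covered by at most $4k+144\lambda kL^2$ empty half-planes. The theorem follows from Observation 1. $\square$

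**Comment.** Taking $\lambda=k$ gives $\tilde O(k/\epsilon)$ examples per class for every problem. For $k=2$, the error under arbitrary class priors is at most twice the error under equal priors. So the $\tilde O(1/\epsilon^2)$ bound of (7) improves to $\tilde O(1/\epsilon)$.

## 3.2 Problems to Which Classes Can Be Added Indefinitely

**Corollary 1** *The algorithm of Figure 1 reaches expected error $\epsilon$ with*

1. *$\tilde O(1/\epsilon)$ examples per class on one-versus-rest separable problems;*
2. *$\tilde O(\beta/\epsilon)$ examples per class if each $K_\ell$ is bounded and has area at least $(\operatorname{diam}K_\ell)^2/\beta$, where $\beta\ge1$.*

***Proof.*** We bound the density. Let $E$ have diameter at most $d$, and put the origin at a point of $E$. Let $K_\ell$ have diameter at least $d$, and let $y\in K_\ell\cap E$.

For the first part, $K_\ell$ contains a segment of length $d/3$ starting at $y$. This segment lies within distance $4d/3$ of the origin, and its projection on one of the axes is longer than $d/5$. So it meets one of the 26 lines on which a coordinate equals $jd/5$, for an integer $|j|\le6$. No line meets three classes, since the middle one would meet the convex hull of the other two. Hence the density is at most 52.

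For the second part, shrink $K_\ell$ towards $y$ until its diameter is $d$. The sets obtained in this way are disjoint, have area at least $d^2/\beta$, and lie in a disc of radius $2d$. Hence the density is at most $4\pi\beta$. $\square$

## 3.3 A Lower Bound for All Discriminant Functions

**Theorem 2** *Let $2\le\lambda\le k$ and $m\ge1$. For every learner via discriminant functions there is a $k$-class problem of density at most $\lambda$ on which the expected error is at least*
$$2^{-12}\min\{1,\lambda/m\}.$$
*This holds even if the runs know their labels and share random bits. The problem has finitely supported distributions and is realised by a linear machine.*

We first outline the argument. Suppose that a point $x$ is missing from the sample of a class. The learner cannot tell whether $x$ is an unseen point of that class, or lies in a gap of the class and belongs to another one. It must assign a value in the same way in both cases.

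We use two shapes of class, *ramps* and *needles*, each in a roughly horizontal and a roughly vertical version. We construct four arrangements. In each, one kind of class owns the test point and another kind has a gap there. Correct classification requires the values to satisfy
$$\text{horizontal ramp}>\text{horizontal needle}>\text{vertical ramp}>\text{vertical needle}>\text{horizontal ramp},$$
which is impossible. An arrangement of $2n$ classes produces $n^2$ such comparisons, at different test points. This is the source of the factor $\lambda$.

***Proof.*** We construct a random problem that does not depend on the learner, and bound the error averaged over problems. We may therefore fix the learner's random bits. Write $f_\ell(S;x)$ for the value given to $x$ by the run with label $\ell$ and sample $S$.

**Notation.** Let $n=\min\{\lfloor\lambda/2\rfloor,m\}$, and put
$$M=n^2,\qquad \Delta=2M^2,\qquad R=100n\Delta,\qquad \Lambda=(3n+1)M,\qquad W_w=R^{\Lambda+w}.$$
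For $w\in[3n]$, *window* $w$ is the set of *scales* $\{wM+1,\ldots,(w+1)M\}$. All scales are at most $\Lambda$. Each scale $s$, and each $b\in[M]$, has a unique expression
$$s(w,t,i)=wM+(t-1)n+i,\qquad b(q,j)=qn-j+1,\qquad t,i,q,j\in[n].$$
Define two families of vectors,
$$p(s,b,\xi)=R^s(\Delta+\xi,\ b),\qquad e_b=(\Delta,\ b-1),$$
and the linear functions
$$U(u,v)=u/\Delta,\qquad h_b(u,v)=v-(b-1)u/\Delta.$$
We call $h_b$ the *height*. Note that $U(e_b)=1$ and $h_b(e_b)=0$. For $b,b'\in[M]$ and $0\le\xi\le M$ we have $0\le(b-1)\xi/\Delta\le\frac12$. Hence
$$R^s(b'-b+\tfrac12)\le h_b(p(s,b',\xi))\le R^s(b'-b+1),\qquad 0<U(p(s,b',\xi))\le2R^s.\tag{1}$$
Let $\rho$ be the reflection $(u,v)\mapsto(-v,-u)$.

**The two shapes.** Each shape consists of distinct points $z_0,\ldots,z_n$. It uses independent *offsets* $\xi_1,\ldots,\xi_n$, each uniform in $[M]$.

- A *ramp* with parameters $(w,t,b)$ has
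$$z_0=p(s(w,t,1),b,0),\qquad z_i=iW_we_b+p(s(w,t,i),b,\xi_i)\quad(i\in[n]).$$
- A *needle* with parameters $(g,q)$, where $g\in[2n]$, has
$$z_0=p(0,b(q,1),0),\qquad z_j=p(s_j,b(q,j),\xi_j)\quad(j\in[n]),$$
where the scales $s_j$ are independent and $s_j$ is uniform in window $g+j$.

The distribution of such a class gives mass $1/(2m)$ to each of the *light* points $z_1,\ldots,z_n$, and the remaining mass to $z_0$. To *delete* a light point is to condition the distribution on avoiding it. The convex set of a class is the convex hull of its support.

**A cycle of comparisons.** Let $s=s(w,t,i)$ with $n<w\le2n$, let $b=b(q,j)$, and let $\xi\in[M]$. We define two distributions over samples, each seen from the position of a missing point.

- $\mathsf R(s,b,\xi)$: generate a ramp $(w,t,b)$ with $\xi_i=\xi$. Delete $z_i$, draw $m$ examples, and subtract $z_i$ from each.
- $\mathsf N(s,b,\xi)$: generate a needle $(w-j,q)$ with $s_j=s$ and $\xi_j=\xi$. Delete $z_j$, draw $m$ examples, and subtract $z_j$ from each.

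Choose $s$ uniformly from the union of windows $n+1,\ldots,2n$, and choose $b,b',\xi,\xi'$ uniformly from $[M]$, all independently. Given these, draw independently
$$V_1\sim\mathsf R(s,b,\xi),\quad V_2\sim\mathsf N(s,b,\xi),\quad V_3\sim\rho\,\mathsf R(s,b',\xi'),\quad V_4\sim\rho\,\mathsf N(s,b',\xi'),$$
and put $V_5=V_1$.

For each $r\in[4]$ we construct an arrangement of $n$ *owner* classes and $n$ *rival* classes that leads to a comparison of $V_r$ with $V_{r+1}$. Call a test point *fresh* if it is a light point of an owner and is absent from that owner's sample. Every light point is absent with the same probability $(1-1/(2m))^m\ge\frac12$. So, conditioned on freshness:

- the arrangement keeps its distribution;
- the owner and the index of the point are uniform, and independent of the arrangement;
- the owner's sample is distributed as though that point had been deleted.

**The stack.** Choose $w\in\{n+1,\ldots,2n\}$ and $b=b(q,j)\in[M]$ uniformly. The owners are independent ramps $(w,t,b)$, one for each $t\in[n]$. For $i\in[n]$, rival $i$ is an independent needle $(w-j,q)$ with $z_j$ deleted, translated by $iW_we_b$.

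We check that these classes can be split apart by lines. By (1), the heights in ramp $t$ lie in $[\frac12R^{s(w,t,1)},R^{s(w,t,n)}]$, and these intervals are disjoint. In a rival, points with index greater than $j$ have height at most $0$. Points with index less than $j$, including $z_0$, have height at most $nR^{wM}<\frac12R^{wM+1}$. So lines of constant height split the owners from one another and from the rivals. Rival $i$ has $U\in[iW_w,iW_w+2R^\Lambda]$, so vertical lines split the rivals.

Let $x$ be fresh, say point $i$ of ramp $t$, with offset $\xi$. Then
$$x=iW_we_b+p(s,b,\xi),\qquad s=s(w,t,i).$$
This is where the deleted point of rival $i$ would lie if its scale were $s$ and its offset were $\xi$. The variables $s,b,\xi$ are independent and uniform in their ranges. Given them, the two samples are independent. Hence the samples of the owner and of rival $i$, with $x$ subtracted, are distributed as $(V_1,V_2)$.

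**The fan.** Choose $g\in[2n]$ and $b\in[M]$ uniformly. For each $j\in[n]$, choose a scale $s_j$ in window $g+j$, an offset $\xi'_j\in[M]$, and a number $\zeta_j\in[2M]$, all uniformly and independently.

The owners are the images under $\rho$ of the needles $(g,q)$, for $q\in[n]$. They all use the same scales $s_j$ and offsets $\xi'_j$.

To define rival $j$, write $s_j=s(w,t,i)$. Take a ramp $(w,t,b)$ with new independent offsets, and delete $z_i$. Translate it by $o_j-iW_we_b$, where
$$o_j=-R^{s_j}(\Delta+\zeta_j,\ \Delta+\xi'_j+b).$$

Again we check that the classes can be split apart by lines. Fix $j$, and write $s=s_j=s(w,t,i)$ and $W=W_w$. Since $2M\le\Delta$,
$$-2\Delta R^s\le h_b(o_j)\le0,\qquad -2R^s\le U(o_j)\le0.\tag{2}$$
So the point of rival $j$ with index $i'$ has $U$ within $2R^\Lambda$ of $(i'-i)W$. Consider the linear function
$$\varphi=h_b-6\Delta R^s\,U/W.$$
The following estimates come from (1) and (2).

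- A point of rival $j$ with index less than $i$ has $U\le-W/2$ and $h_b\ge-2\Delta R^s$. So $\varphi\ge\Delta R^s$.
- A point of rival $j$ with index greater than $i$ has $U\le2nW$ and $h_b\ge\frac12R^{s+1}-2\Delta R^s$. So $\varphi\ge(50n-2-12n)\Delta R^s\ge\Delta R^s$.
- A rival $j'<j$ uses an earlier window. Its points have $|U|\le2nW/R$ and $h_b\le R^{s-1}$. So $\varphi\le(1+12n\Delta)R^{s-1}<R^s$.

A point of an owner has the form $-R^{s'}(b',\Delta+\xi')$, with $s'\le\Lambda$, $b'\in[M]$ and $\xi'\ge0$. Its height is negative and $|U|\le R^\Lambda\le W/R$. So it too has $\varphi<R^s$.

Thus the rivals can be split off by lines in the order $n,n-1,\ldots,1$. As for the owners, before reflection they lie in the right half-plane, and the points of needle $q$ have slopes $b'/(\Delta+\xi')$ with $(q-1)n<b'\le qn$ and $0\le\xi'\le M$. Since $b'/\Delta<(b'+1)/(\Delta+M)$ for $b'\le M$, lines through the origin split the owners.

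Let $x$ be fresh, say point $j$ of owner $q$. Then $b'=b(q,j)$ is uniform in $[M]$, and
$$x=-R^{s_j}(b',\ \Delta+\xi'_j)=o_j+p(s_j,b,\xi),\qquad\text{where }\xi=\zeta_j-b'.$$
This is where the deleted point of rival $j$ would lie if its offset were $\xi$. Condition further on the event
$$n<g+j\le2n\quad\text{and}\quad\xi\in[M].\tag{3}$$
For each $(q,j)$ this event has probability exactly $\frac14$. Under it, $s_j,b,b',\xi,\xi'_j$ are independent and uniform in the ranges used for the cycle. Given these variables, the other points of the owner and those of rival $j$ are determined by disjoint sets of independent choices. Hence the samples of the owner and of rival $j$, with $x$ subtracted, are distributed as $(V_4,V_1)$.

Reflecting the stack by $\rho$ gives the pair $(V_3,V_4)$. Reflecting the fan gives $(V_2,V_3)$, because $\rho$ is an involution and $(b,\xi)$ and $(b',\xi')$ are exchangeable. We now have an arrangement for each pair $(V_r,V_{r+1})$.

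**The random problem.** Choose $r\in[4]$ uniformly and generate its arrangement. Place $\lfloor k/(2n)\rfloor$ integer translates of it side by side, with horizontal gaps greater than its diameter. Make up the number of classes to $k$ with isolated one-point classes further to the right, also at integer points.

All coordinates are integers and there are finitely many outcomes, so some integer $B$ bounds all coordinates in absolute value. Translate the whole problem by a uniform vector in $\{-2B,\ldots,2B\}^2$, and assign the labels by a uniform permutation.

The density is at most $2n\le\lambda$. Indeed, if some class has diameter at least $d$, then a set of diameter at most $d$ meets at most one copy of the arrangement.

The problem is also realised by a linear machine. We have shown that the classes can be split recursively by lines, with strict separation each time. Given linear machines for the two sides of a split, take an affine function that is positive on the first side and negative on the second. Add a large multiple of it to every function of the first machine. Since the classes are compact, this gives a linear machine for their union.

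**The error.** Fix $r$. Let $\mathcal E_r$ be the event that the test point is fresh, that it lies in $\{-B,\ldots,B\}^2$, and, for the fan or its reflection, that (3) holds.

At least a quarter of the classes are owners. Whatever the other choices, the random translation puts the test point in the box with probability $(2B+1)^2/(4B+1)^2\ge\frac14$, and the point is then uniform in the box. Multiplying the probabilities for an owner, a light point, absence from the sample, (3) and the box gives
$$\Pr(\mathcal E_r)\ge\frac14\cdot\frac n{2m}\cdot\frac12\cdot\frac14\cdot\frac14=\frac n{256m}.$$
Conditioned on $\mathcal E_r$, the following are independent:

- the test point, which is uniform in the box;
- the labels of the owner and the corresponding rival, which form a uniform ordered pair of distinct labels;
- their two samples with the test point subtracted, which are distributed as $(V_r,V_{r+1})$.

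Now return to $V_1,\ldots,V_4$. Independently choose $x$ uniformly in the box, and a uniform pair of distinct labels $\ell,\ell'$. Put
$$F_1=f_\ell(x+V_1;x),\quad F_2=f_{\ell'}(x+V_2;x),\quad F_3=f_\ell(x+V_3;x),\quad F_4=f_{\ell'}(x+V_4;x),$$
and $F_5=F_1$. The test point is misclassified unless its owner outscores the rival. So, conditioned on $\mathcal E_r$, the probability of a mistake is at least $\Pr(F_r\le F_{r+1})$.

The inequalities $F_1>F_2>F_3>F_4>F_1$ cannot all hold, so these four probabilities sum to at least 1. Averaging over $r$, the expected error is at least $n/(1024m)$. Finally, $n\ge\min\{\lambda/3,m\}$, which gives the stated bound. $\square$

**Comment.** The mistakes counted in the proof all occur on light points of owners, whose total probability is at most $n/(4m)$. Hence the error is at least $n/(2048m)$ with probability at least $1/512$. So $\Omega(\lambda/\epsilon)$ examples per class are also necessary in the usual $(\epsilon,\delta)$ formulation, for $\epsilon<2^{-11}$ and $\delta<2^{-9}$.

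# 4 Conclusion and Open Problems

For linear machines in the plane, training the classes separately raises the total sample size from $\tilde O(k/\epsilon)$ to $\tilde\Theta(k^2/\epsilon)$. Up to logarithmic factors, discriminant functions built from $m$ examples each can support $\epsilon m$ classes at error $\epsilon$, and in the worst case no more. Under one-versus-rest separability they can support any number, once $m$ is about $1/\epsilon$. These two separability assumptions are therefore very different for separately trained learners, although the same pooled bound holds for both.

The gap we have proved is polynomial, so it does not decide the question in (7) of whether the restriction changes which concept classes are PAC learnable. Within our setting, a factor of $\log^3m$ separates Theorems 1 and 2, and we do not know whether expected error $O(1/m)$ is attainable even for two classes.

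The classes in our lower bound are extremely thin. Corollary 1 shows that some thinness is necessary, but the true dependence on $\beta$ may be much milder than linear. It would also be useful to find the corresponding bounds when class priors are very unequal and each run is told the prior of its own class.
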